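\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Cp}{\mathcal{C}_+}
\newcommand{\Cm}{\mathcal{C}_-}
\newcommand{\Ip}{\mathcal{I}_p}
\newcommand{\Dp}{\mathcal{D}_p}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Two-Threshold Theorem\\[3pt] for Bounded-Velocity Resource Allocation}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a resource whose capacity is adjusted at a bounded rate to follow a Brownian demand, under discounted linear costs for overage, shortage and adjustment. Gao, Lu, Sharma, Squillante and Bosman proved that a two-threshold policy is optimal when the unit costs of lowering and raising capacity are below the discounted unit costs of overage and shortage, respectively. They characterized the thresholds by three pairs of equations, with explicit conditions for when each pair applies. We give a short proof of their entire theorem. The derivative of the value function is obtained by joining a convex curve to a concave curve at the one height where their slopes agree. This single construction covers all three cases and makes the value function convex without further checking. The threshold equations and the conditions are then read off from the two curves.
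\end{abstract}

\section{Introduction}

A basic problem in dynamic resource allocation is to keep a slowly adjustable capacity close to a random demand. Gao et al.~\cite{GLSSB} model the demand as a Brownian motion with drift and bound the rate at which capacity may change. Their main theorem concerns adjustment costs low enough for both directions of adjustment to be worthwhile. It says that capacity should be left alone while its excess over demand lies in an interval $[L,U]$, and moved toward that interval at full speed otherwise. It also determines $L$ and $U$. This paper gives a simpler proof of that theorem.

\subsection{Motivating applications}

The model was proposed in~\cite{GLSSB} for settings such as server provisioning and workforce sourcing, where a profitable but inflexible resource is backed up by a flexible and less profitable one. Running the policy requires the numbers $L$ and $U$. We therefore prove the explicit characterization of the thresholds as well as the form of the policy.

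\subsection{Related work}

The bounded-velocity follower problem and its solution by smooth fit go back to Bene\v{s} et al.~\cite{BSW}. The closest work to ours is the proof in~\cite[Appendix~A]{GLSSB}, which is the only earlier proof of the theorem that we know. It treats separately the three positions of $[L,U]$ relative to the origin. For each position it solves eight matching equations in eight unknowns and decides when the resulting threshold equations have a suitable root. It then has to check the sign of a second derivative on four intervals.

One-sided control at a bounded rate with convex running cost is solved by Hern\'andez-Hern\'andez et al.~\cite{HPY} for spectrally negative L\'evy processes, and by Noba et al.~\cite{NPY} for more general L\'evy processes. Czarna et al.~\cite{CPY} obtain a policy with two thresholds in a dividend problem. These papers concern different models and do not contain the theorem considered here.

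Several of our tools are borrowed. Working with the derivative of the value function is standard in Brownian control; see Ata et al.~\cite{AHS} and Dai and Yao~\cite{DY}. Miao~\cite{Miao} uses that derivative as the independent variable in a finite-horizon problem. Joining trajectories of piecewise linear autonomous equations is a classical phase-plane device, used for instance by McKean~\cite{McKean} for traveling waves. Our last step is the usual martingale verification, as in~\cite{GLSSB}.

\subsection{Our contributions}

The theorem is due to Gao et al., and our contribution is its proof. Because the running cost is linear on each half-line, the differentiated Bellman equation is autonomous on each half-line, so its solutions can be translated. We write down an increasing convex solution for the left half-line and an increasing concave solution for the right half-line. As a function of height, the slope of the first rises from zero and the slope of the second falls to zero. The slopes therefore agree at exactly one height, and we translate the curves so that they meet there.

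One monotone scalar equation thus replaces the three systems of eight equations, the three existence arguments and the twelve sign checks. The three cases appear only afterwards, according to where the meeting height lies. Apart from elementary calculus and basic It\^o calculus, we use only the standard existence and uniqueness theorem for a stochastic differential equation with bounded drift. The argument also shows that the optimal policy is unique.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} concludes. The complete proof is in Appendix~\ref{sec:proofs}.

\section{Mathematical Model}\label{sec:model}

We keep the notation of~\cite{GLSSB}. Demand satisfies $dD(t)=b\,dt+\sigma\,dW(t)$, where $b\in\R$, $\sigma>0$ and $W$ is a standard Brownian motion. A primary resource with capacity $P(t)$ earns $\mathcal R_p$ per unit of demand served and costs $\cC_p$ per unit of capacity. A secondary resource serves the remainder at a net benefit of $\mathcal N_s$ per unit. With $X=P-D$ and $\mathcal N_p=\mathcal R_p-\cC_p$, the rate of net benefit is
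\[
\mathcal R_p\min\{P,D\}-\cC_pP+\mathcal N_s(D-P)^+=\mathcal N_pD-\Cp X^+-\Cm X^- ,
\]
where $\Cp=\cC_p$, $\Cm=\mathcal N_p-\mathcal N_s$ and $x^\pm=\max\{\pm x,0\}$. Raising capacity costs $\Ip\ge0$ per unit and lowering it costs $\Dp\ge0$ per unit. The term $\mathcal N_pD$ does not depend on the policy, so maximizing net benefit amounts to the cost minimization below.

\section{Main Results}\label{sec:main}

\subsection{Problem formulation}

Fix a discount rate $\alpha>0$ and velocity bounds $\theta_\ell<0<\theta_u$. A policy $P(t)=P(0)+\int_0^t\dot P(s)\,ds$ is \emph{admissible} if $\dot P$ takes values in $[\theta_\ell,\theta_u]$ and is progressively measurable for the augmented filtration of the demand. The state then satisfies
\[
dX(t)=(\dot P(t)-b)\,dt-\sigma\,dW(t),\qquad X(0)=x .
\]
Put $h(x)=\Cp x^++\Cm x^-$ and $k(\theta)=\Ip\theta^++\Dp\theta^-$. The problem is to minimize
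\begin{equation}\label{eq:cost}
\Phi_x(P)=\E\int_0^\infty e^{-\alpha t}\big[h(X(t))+k(\dot P(t))\big]\,dt
\end{equation}
over admissible policies. We write $V(x)$ for the infimum.

\subsection{Preliminaries}

Let $s_1>s_2$, $r_1>r_2$ and $t_1>t_2$ be the roots of $\frac{\sigma^2}{2}y^2+(\theta-b)y-\alpha=0$ for $\theta=\theta_u$, $0$ and $\theta_\ell$, respectively. Both roots $\sigma^{-2}\big(b-\theta\pm\sqrt{(b-\theta)^2+2\alpha\sigma^2}\big)$ decrease strictly in $\theta$, so
\begin{equation}\label{eq:order}
s_2<r_2<t_2<0<s_1<r_1<t_1 .
\end{equation}
Write $\cC=\Cp+\Cm$ and define
\begin{align*}
B_1&=(\Cp-\alpha\Dp)(t_2-r_2), & B_2&=(\Cm-\alpha\Ip)(s_1-r_2), & B_3&=-r_2\,\cC,\\
J_1&=(\Cp-\alpha\Dp)(r_1-t_2), & J_2&=(\Cm-\alpha\Ip)(r_1-s_1), & J_3&=r_1\,\cC,\\
A&=(\Cp+\alpha\Ip)(r_2-r_1), & K&=(\Cm+\alpha\Dp)(r_2-r_1).
\end{align*}
Forming the sums $B_i+J_i$ shows that
\begin{equation}\label{eq:ident}
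B_3-B_2+A=J_2-J_3,\qquad B_3-B_1+K=J_1-J_3 .
\end{equation}

\subsection{The case $\Dp<\Cp/\alpha$ and $\Ip<\Cm/\alpha$}

Here it is cheaper to remove a unit of overage or shortage than to carry it forever, and all the $B_i$ and $J_i$ are positive. The position of the thresholds is decided by five conditions, labeled as in~\cite{GLSSB}.
\begin{itemize}
\item[(1a)] $\Ip+\Dp>0$, \ $0<B_3-B_2<B_1$ \ and \ $\big(\frac{B_3-B_2}{B_1}\big)^{r_2/r_1}\ge\frac{J_3-J_2}{J_1}$.
\item[(1b)] $\Ip+\Dp>0$ \ and \ $B_3\le B_2$.
\item[(1c)] $\Ip=\Dp=0$ \ and \ $B_3-B_2-B_1\le0$.
\item[(2a)] $\Ip+\Dp>0$, \ $B_3-B_2-B_1>0$ \ and \ $\big(\frac{B_3-B_1}{B_2}\big)^{r_2/r_1}\ge\frac{J_3-J_1}{J_2}$.
\item[(2b)] $\Ip=\Dp=0$ \ and \ $B_3-B_2-B_1\ge0$.
\end{itemize}

\begin{theorem}[Gao et al.~{\cite[Theorem 1]{GLSSB}}]\label{thm:main}
Assume $0\le\Dp<\Cp/\alpha$ and $0\le\Ip<\Cm/\alpha$. There are numbers $L\le U$ such that, for every initial state, the unique minimizer of \eqref{eq:cost} is the policy
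\begin{equation}\label{eq:policy}
\dot P(t)=\begin{cases}\theta_u,& X(t)<L,\\ 0,& L\le X(t)\le U,\\ \theta_\ell,& X(t)>U.\end{cases}
\end{equation}
The thresholds are determined as follows.
\begin{enumerate}[I.]
\item Under (1a), (1b) or (1c), $(L,U)$ is the unique solution with $0\le L\le U$ of
\begin{align}
B_1e^{r_1(L-U)}+J_1e^{r_2(L-U)}+A&=0,\label{eq:I1}\\
\frac{B_1r_2e^{r_1(L-U)}+J_1r_1e^{r_2(L-U)}}{r_1-r_2}&=(r_1+r_2-s_1)(\Cp+\alpha\Ip)+\cC s_1e^{s_2L}.\label{eq:I2}
\end{align}
\item Under (2a) or (2b), $(L,U)$ is the unique solution with $L\le U\le0$ of
\begin{align}
B_2e^{r_1(U-L)}+J_2e^{r_2(U-L)}+K&=0,\label{eq:II1}\\
\frac{B_2r_2e^{r_1(U-L)}+J_2r_1e^{r_2(U-L)}}{r_1-r_2}&=(r_1+r_2-t_2)(\Cm+\alpha\Dp)+\cC t_2e^{t_1U}.\label{eq:II2}
\end{align}
\item If all five conditions fail, $(L,U)$ is the unique solution with $L\le0\le U$ of
\begin{equation}\label{eq:III}
B_1e^{-r_1U}+B_2e^{-r_1L}=B_3,\qquad J_1e^{-r_2U}+J_2e^{-r_2L}=J_3 .
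\end{equation}
\end{enumerate}
\end{theorem}

The proof shows that $V$ is $C^2$ and strictly convex, with $V'(L)=-\Ip$ and $V'(U)=\Dp$. Cases I, II and III correspond exactly to $V'(0)\le-\Ip$, $V'(0)\ge\Dp$ and $-\Ip<V'(0)<\Dp$.

\subsubsection{Special case $\Ip=\Dp=0$}

Without adjustment costs the interval shrinks to a point, which has a closed form.

\begin{corollary}[Gao et al.~{\cite[Corollary 2]{GLSSB}}]\label{cor:special}
If $\Ip=\Dp=0$ and $\Cp,\Cm>0$, then $L=U=\delta$, where $\delta$ has the sign of $B_1+B_2-B_3$ and
\[
\delta=\frac1{s_2}\ln\frac{\Cp(s_1-t_2)}{\cC s_1}\quad\text{if } B_1+B_2\ge B_3,\qquad
\delta=\frac1{t_1}\ln\frac{\Cm(s_1-t_2)}{-\cC t_2}\quad\text{if } B_1+B_2\le B_3 .
\]
\end{corollary}

\section{Conclusions}\label{sec:concl}

The three cases of Theorem~\ref{thm:main} come from one construction, whose only unknown is the marginal cost $V'(0)$. This number is the zero of an increasing function on $(-\Cm/\alpha,\Cp/\alpha)$, so the thresholds can be computed by bisection without first testing the five conditions. The two-threshold result for several primary resources under a fixed contract \cite[Theorem~6]{GLSSB} is Theorem~\ref{thm:main} with aggregated parameters, so the simplification applies to it too. Larger adjustment costs are the subject of separate theorems in~\cite{GLSSB} and are not treated here.

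\appendix
\section{Proofs of Results in Section~\ref{sec:main}}\label{sec:proofs}

Step~1 reduces the Bellman equation to an equation for the derivative of the value function. Step~2 solves that equation and identifies the thresholds. Step~3 verifies optimality.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:special}: Step 1}

Let $\vartheta(z)$ equal $\theta_u$ for $z<-\Ip$, zero for $-\Ip\le z\le\Dp$, and $\theta_\ell$ for $z>\Dp$. The minimum in
\[
H(z)=\min_{\theta_\ell\le\theta\le\theta_u}\{\theta z+k(\theta)\}
\]
is attained at $\theta=\vartheta(z)$, and $H$ is continuous. For $z\notin\{-\Ip,\Dp\}$ the minimizer is unique and $H'(z)=\vartheta(z)$.

In Step~2 we construct a bounded, strictly increasing $v\in C^1(\R)$ and points $L\le U$ such that $v(L)=-\Ip$, $v(U)=\Dp$ and
\begin{equation}\label{eq:v}
\tfrac{\sigma^2}{2}v''+(\vartheta(v)-b)v'+h'=\alpha v\qquad\text{on }\R\setminus\{L,0,U\}.
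\end{equation}
Given such a $v$, define $Y=\alpha^{-1}\big(\frac{\sigma^2}{2}v'-bv+H(v)+h\big)$. This function is continuous, and \eqref{eq:v} says that $Y'=v$ outside three points. Hence $Y'=v$ everywhere and $Y\in C^2(\R)$. The definition of $Y$ is now the Bellman equation
\begin{equation}\label{eq:bellman}
\tfrac{\sigma^2}{2}Y''-bY'+H(Y')+h=\alpha Y ,
\end{equation}
and the policy \eqref{eq:policy} is $\dot P=\vartheta(v(X))$.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:special}: Step 2}

Equation \eqref{eq:v} asks that $\Cp-\alpha v$ for $x>0$, and $\Cm+\alpha v$ for $x<0$, solve
\[
\tfrac{\sigma^2}{2}w''+(\theta-b)w'=\alpha w \tag{$E_\theta$}
\]
with $\theta=\vartheta(v)$. For constant $\theta$, let $y_2<0<y_1$ be the characteristic roots. The solutions are $w=(\beta_1e^{y_1x}+\beta_2e^{y_2x})/(y_1-y_2)$, and they satisfy
\begin{equation}\label{eq:modes}
w'-y_2w=\beta_1e^{y_1x},\qquad y_1w-w'=\beta_2e^{y_2x}.
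\end{equation}
In particular, if $y_2w<w'<y_1w$ at one point, then $\beta_1,\beta_2>0$. In that case $w$ is strictly convex and tends to $+\infty$ in both directions.

\subsubsection{Two convex curves}

Put
\[
f(x)=\frac{B_1e^{r_1x}+J_1e^{r_2x}}{r_1-r_2},\qquad g(x)=\frac{B_2e^{r_1x}+J_2e^{r_2x}}{r_1-r_2}.
\]
By \eqref{eq:modes} at $x=0$, these are the solutions of $(E_0)$ with
\[
f(0)=\Cp-\alpha\Dp,\quad f'(0)=t_2f(0)<0,\qquad g(0)=\Cm-\alpha\Ip,\quad g'(0)=s_1g(0)>0 .
\]
Both are strictly convex, so $f'<0$ on $(-\infty,0]$ and $g'>0$ on $[0,\infty)$. Thus there are unique $x_f\le0$ and $x_g\ge0$ with
\[
f(x_f)=\Cp+\alpha\Ip,\qquad g(x_g)=\Cm+\alpha\Dp .
\]
Both points are zero if $\Ip+\Dp=0$, and both are nonzero otherwise. Let $f_u$ solve $(E_{\theta_u})$ with the value and slope of $f$ at $x_f$, and let $g_\ell$ solve $(E_{\theta_\ell})$ with the value and slope of $g$ at $x_g$. Define the $C^1$ functions
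\[
F(x)=\begin{cases}f_u(x),&x\le x_f,\\ f(x),&x_f\le x\le0,\\ f(0)e^{t_2x},&x\ge0,\end{cases}
\qquad
G(x)=\begin{cases}g(0)e^{s_1x},&x\le0,\\ g(x),&0\le x\le x_g,\\ g_\ell(x),&x\ge x_g.\end{cases}
\]
In both definitions the three rows solve $(E_{\theta_u})$, $(E_0)$ and $(E_{\theta_\ell})$, in that order. By \eqref{eq:order}, \eqref{eq:modes} and $B_1,J_2>0$,
\[
s_2f<r_2f<f'<0<s_1f\quad\text{at }x_f,\qquad t_2g<0<g'<r_1g<t_1g\quad\text{at }x_g .
\]
The observation after \eqref{eq:modes} therefore applies to $f_u$ and $g_\ell$, so $F$ and $G$ are strictly convex on $\R$. Since $F,F'$ vanish at $+\infty$ and $G,G'$ vanish at $-\infty$, we have $F'<0<G'$, and both functions map $\R$ bijectively onto $(0,\infty)$.

\subsubsection{Joining the curves}

For $z$ in the interval $Z=(-\Cm/\alpha,\Cp/\alpha)$, which contains $-\Ip$ and $\Dp$, define
\[
\xi(z)=F^{-1}(\Cp-\alpha z),\qquad \eta(z)=G^{-1}(\Cm+\alpha z),\qquad \Delta(z)=F'(\xi(z))+G'(\eta(z)).
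\]
The functions $\xi$ and $\eta$ are continuous and strictly increasing, with
\begin{equation}\label{eq:levels}
F(\xi)+G(\eta)=\cC,\qquad (\xi,\eta)(-\Ip)=(x_f,0),\qquad (\xi,\eta)(\Dp)=(0,x_g).
\end{equation}
By strict convexity, $\Delta$ is also continuous and strictly increasing. Its limits at the two ends of $Z$ are $F'(F^{-1}(\cC))<0$ and $G'(G^{-1}(\cC))>0$, so it has a unique zero $z_*$. Write $\xi_*=\xi(z_*)$ and $\eta_*=\eta(z_*)$, and set
\[
\alpha v(x)=\begin{cases}G(x+\eta_*)-\Cm,&x\le0,\\ \Cp-F(x+\xi_*),&x\ge0.\end{cases}
\]
Both branches give $v(0)=z_*$, and their slopes at $0$ agree because $\Delta(z_*)=0$. Hence $v$ is a $C^1$ increasing bijection from $\R$ onto $Z$, with
\begin{equation}\label{eq:inverse}
v^{-1}(z)=\eta(z)-\eta_*\quad(z\le z_*),\qquad v^{-1}(z)=\xi(z)-\xi_*\quad(z\ge z_*).
\end{equation}
Put $L=v^{-1}(-\Ip)$ and $U=v^{-1}(\Dp)$. By \eqref{eq:levels}, for $z\notin\{-\Ip,\Dp\}$ both $F$ near $\xi(z)$ and $G$ near $\eta(z)$ solve $(E_{\vartheta(z)})$. Taking $z=v(x)$ gives \eqref{eq:v}. This completes the construction required in Step~1.

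\subsubsection{The five conditions}

For $-\Ip\le z\le\Dp$, add the identities \eqref{eq:modes} for $f$ at $\xi(z)$ to those for $g$ at $\eta(z)$. By \eqref{eq:levels} this gives
\begin{equation}\label{eq:Delta}
\Delta(z)=B_1e^{r_1\xi(z)}+B_2e^{r_1\eta(z)}-B_3=J_3-J_1e^{r_2\xi(z)}-J_2e^{r_2\eta(z)} .
\end{equation}
Put $\mu=(B_3-B_2)/B_1$ and $\nu=(B_3-B_1)/B_2$. Since $v$ and $\Delta$ are strictly increasing,
\begin{align}
L\ge0&\iff z_*\le-\Ip\iff\Delta(-\Ip)\ge0\iff e^{r_1x_f}\ge\mu,\label{eq:Lpos}\\
U\le0&\iff z_*\ge\Dp\iff\Delta(\Dp)\le0\iff e^{r_1x_g}\le\nu.\label{eq:Uneg}
\end{align}
If $\Ip=\Dp=0$, then $x_f=x_g=0$ and these are conditions (1c) and (2b).

Otherwise $x_f<0<x_g$. Then \eqref{eq:Lpos} holds if $\mu\le0$, which is (1b), and fails if $\mu\ge1$. For $0<\mu<1$, the monotonicity of $f$ on $(-\infty,0]$ makes it equivalent to $f(r_1^{-1}\ln\mu)\ge f(x_f)$, that is, to
\[
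B_1\mu+J_1\mu^{r_2/r_1}+A\ge0 .
\]
By \eqref{eq:ident} this is (1a). Likewise \eqref{eq:Uneg} fails if $\nu\le1$. For $\nu>1$ it is equivalent to $g(r_1^{-1}\ln\nu)\ge g(x_g)$, that is, to $B_2\nu+J_2\nu^{r_2/r_1}+K\ge0$, which by \eqref{eq:ident} is (2a).

The hypotheses of Cases I, II and III are thus equivalent to $L\ge0$, $U\le0$ and $L<0<U$, respectively.

\subsubsection{The threshold equations}

By \eqref{eq:modes}, the left side of \eqref{eq:I2} is $(r_1+r_2)f-f'$ evaluated at $L-U$. In the same way, the left side of \eqref{eq:II2} is $(r_1+r_2)g-g'$ evaluated at $U-L$.

\paragraph{Case I: $z_*\le-\Ip$.}
By \eqref{eq:inverse}, $L=x_f-\xi_*$ and $U=-\xi_*$. So $L-U=x_f$, and for pairs with $L\le U$ this is equivalent to \eqref{eq:I1}. Since $\eta_*\le0$, we have $-F'(\xi_*)=G'(\eta_*)=s_1G(\eta_*)$, and hence $s_1F-F'=s_1\cC$ at $\xi_*$. Applying \eqref{eq:modes} to $f_u$ between $\xi_*$ and $x_f=\xi_*+L$ gives
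\begin{equation}\label{eq:L}
s_1f(x_f)-f'(x_f)=\cC s_1e^{s_2L}.
\end{equation}
Adding $(r_1+r_2-s_1)f(x_f)$ to both sides yields \eqref{eq:I2}. The solution is unique, because \eqref{eq:I1} fixes $L-U\le0$ and the right side of \eqref{eq:I2} is strictly monotone in $L$.

\paragraph{Case II: $z_*\ge\Dp$.}
Now $L=-\eta_*$ and $U=x_g-\eta_*$. So $U-L=x_g$, and for pairs with $L\le U$ this is equivalent to \eqref{eq:II1}. Since $\xi_*\ge0$, we have $-G'(\eta_*)=F'(\xi_*)=t_2F(\xi_*)$, and hence $t_2G-G'=t_2\cC$ at $\eta_*$. Applying \eqref{eq:modes} to $g_\ell$ between $\eta_*$ and $x_g=\eta_*+U$ gives
\begin{equation}\label{eq:U}
t_2g(x_g)-g'(x_g)=\cC t_2e^{t_1U}.
\end{equation}
Adding $(r_1+r_2-t_2)g(x_g)$ yields \eqref{eq:II2}. Again \eqref{eq:II1} fixes $U-L\ge0$, and then \eqref{eq:II2} fixes $U$.

\paragraph{Case III: $-\Ip<z_*<\Dp$.}
Here $L=-\eta_*$ and $U=-\xi_*$, so the equations \eqref{eq:III} are the two forms of $\Delta(z_*)=0$ in \eqref{eq:Delta}. For uniqueness, note that the first equation makes $-L$ an increasing function of $U$. The sum of the two equations reads $f(-U)+g(-L)=\cC$, and its left side increases strictly in $U\ge0$ and in $-L\ge0$. Hence at most one solution has $L\le0\le U$.

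\paragraph{The special case.}
If $\Ip=\Dp=0$, then $L=U=\delta=v^{-1}(0)$. This has the sign of $-z_*$, which is the sign of $\Delta(0)=B_1+B_2-B_3$. As $x_f=x_g=0$, the left sides of \eqref{eq:L} and \eqref{eq:U} are $(s_1-t_2)\Cp$ and $(t_2-s_1)\Cm$. This gives the formulas of Corollary~\ref{cor:special}.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:special}: Step 3}

Let $P$ be admissible, and apply It\^o's formula to $e^{-\alpha t}Y(X(t))$ on $[0,T]$. The stochastic integral has mean zero because $Y'=v$ is bounded. Also $e^{-\alpha T}\E\,Y(X(T))\to0$, because $Y$ is Lipschitz and $\E|X(T)|=O(1+T)$. Using \eqref{eq:bellman} and letting $T\to\infty$, we obtain
\begin{equation}\label{eq:gap}
\Phi_x(P)=Y(x)+\E\int_0^\infty e^{-\alpha t}\Big[\dot P(t)\,v(X(t))+k(\dot P(t))-H\big(v(X(t))\big)\Big]dt .
\end{equation}
The bracket is nonnegative, and it vanishes when $\dot P=\vartheta(v(X))$.

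A one-dimensional stochastic differential equation with bounded Borel drift and constant nonzero diffusion coefficient has a pathwise unique strong solution (Zvonkin~\cite{Zvonkin}; see also \cite[Section~5.5]{KS}). Applied to
\begin{equation}\label{eq:sde}
dX=\big(\vartheta(v(X))-b\big)\,dt-\sigma\,dW,\qquad X(0)=x,
\end{equation}
this shows that \eqref{eq:policy} defines an admissible policy. By \eqref{eq:gap} that policy is optimal and $V=Y$.

Conversely, for any optimal policy the bracket in \eqref{eq:gap} vanishes for almost every $(t,\omega)$. By the occupation time formula, $X$ spends zero time in $\{L,U\}$, and elsewhere the minimizer in $H(v(X))$ is unique. So $X$ solves \eqref{eq:sde}, and $P=X+D$ coincides almost surely with the policy \eqref{eq:policy}. This proves Theorem~\ref{thm:main} and Corollary~\ref{cor:special}. \hfill$\square$

\end{document}
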